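# HOW FAR MUST THE DESIGN POINTS MOVE? THE COST OF DATA SHARPENING FOR THE NADARAYA–WATSON ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We ask how far the explanatory variables must be moved, with the responses left alone, to make the Nadaraya–Watson estimator essentially unbiased for linear functions on a cube interior to the design. Let $h$ be the bandwidth, $p$ the dimension and $N=nh^p$, with $h$ and $1/N$ polynomially small in $n$. Let the design density be bounded and, near the cube, bounded away from zero and Hölder with exponent $\beta\le2$. For the Normal kernel, the least root-mean-square movement has exact worst-case order $h^{1+\beta/2}+hN^{-1/3}$ if $p=1$, and $h^{1+\beta/2}+hN^{-1/3}(\log n)^{-1/6}$ if $p\ge2$. The order is the same whether the remaining bias is required to be $\exp(-n^\gamma)$, for some small $\gamma>0$, or merely of smaller order than the squared movement divided by $h$. The exponents come from a resonance: at certain frequencies, small movements have no first-order effect on the bias. The lower bounds hold for all the usual nonnegative product kernels.

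*Key words and phrases.* Data sharpening, design bias, Helmholtz equation, kernel methods, lower bound, Nadaraya–Watson estimator, optimal matching.

## 1. Introduction

The Nadaraya–Watson estimator does not reproduce straight lines, because the design points in a window are not centred at the middle of the window. Choi, Hall and Rousson (2000) proposed repairing the data and keeping the estimator. Their first method replaces each design point by the kernel-weighted mean of its neighbours. For a smooth design density, this "mean shift" gives first-order agreement with the local-linear estimator. Some bias for linear functions remains, however, and they list this as a drawback when the target is steep.

In this paper we ask whether a better way of moving the design points could remove that bias, and how much movement it would take. One expects that a bias of size $h\epsilon$, for a line of unit slope, can be cured by moves of size $h\epsilon$. This is false. There are frequencies, on the scale of the bandwidth, at which irregularity of the design causes bias but small moves have no first-order effect. Irregularity of amplitude $\epsilon$ at such a frequency can be corrected only through the squares of the moves, which must therefore be of size $h\epsilon^{1/2}$.

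We determine the consequences for the Normal kernel, away from the boundary. Roughness of the design density, with Hölder exponent $\beta\le 2$, costs $h^{1+\beta/2}$ in the worst case. Sampling fluctuations, of relative size $N^{-1/2}$, cost $hN^{-1/3}$ in one dimension and $hN^{-1/3}(\log n)^{-1/6}$ in higher dimensions. Once the sum of these costs has been paid, the bias for linear functions can be made smaller than every power of $n^{-1}$.

Other ways of making the estimator reproduce linear functions include those of Müller and Song (1993), Mammen and Marron (1997) and Hall and Presnell (1999). These make a separate adjustment at each point of estimation, whereas a sharpened design must serve all points at once. Repeated sharpening of the responses is treated by Park, Lee and Ha (2009); see Chang and Braun (2026) for recent developments. The formulation of sharpening as least movement subject to a constraint is due to Braun and Hall (2001), and Hall and Kang (2005) studied it for unimodal density estimation. We know of no earlier result on the movement needed to remove design bias.

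Our problem is related to the optimal matching problem of Ajtai, Komlós and Tusnády (1984). We borrow from Ambrosio, Stra and Trevisan (2019) the idea of linearising a matching problem to a differential equation. There, and in the Fourier bounds of Lachièze-Rey and Yogeshwaran (2024), the singular frequency is the origin. Here the singular frequencies form a hypersurface. Moving points so as to annihilate Fourier coefficients is familiar in physics [Uche, Stillinger and Torquato (2004)], and Brouwer's theory was used for a similar purpose by Bondarenko, Radchenko and Viazovska (2013).

Our upper bounds are existence results, and we offer no algorithm or numerical study. They require a smooth kernel, and the cube-root upper bound is proved only for the Normal kernel. Boundary points are not treated.

## 2. Methodology

**2.1. Definitions.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, where $X_i\in\mathbb R^p$ has density $f$. A *relocation* is any sequence $Z=(Z_1,\dots,Z_n)$ in $\mathbb R^p$. The corresponding estimator of $g(x)=E(Y\mid X=x)$ is

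$$\hat g_Z(x)=\frac{\sum_iY_iK\{(x-Z_i)/h\}}{\sum_iK\{(x-Z_i)/h\}}.$$

The estimator $\hat g_{\rm NW,1}$ of Choi, Hall and Rousson is the case $Z_i=\widehat X_i$, where $\widehat X_i$ is the kernel-weighted mean of the design at $X_i$.

Put $\mathscr I=[0,1]^p$, and let $\tau(Z)$ be the least $\tau$ such that

$$\Big|\sum_i(x-X_i)K\{(x-Z_i)/h\}\Big|\le\tau h\sum_iK\{(x-Z_i)/h\}\qquad\text{for all }x\in\mathscr I.$$

If $Z$ does not use the responses, $h\tau(Z)$ is the largest conditional bias on $\mathscr I$ for linear functions of unit slope. Given a tolerance $\tau_n$, define

$$d(Z)=\Big(\frac1{nh^2}\sum_i|Z_i-X_i|^2\Big)^{1/2},\qquad M_n=\inf\{h\,d(Z):\tau(Z)\le\tau_n\}.$$

Thus $M_n$ is the least root-mean-square movement. It depends only on the design. Some tolerance is needed, since for the Normal kernel $\tau(Z)=0$ would make a sum $\sum_ic_i(x-X_i)\exp(x\cdot Z_i/h^2)$, with all $c_i>0$, vanish on an open set.

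**2.2. Drift and resonance.** We measure length in bandwidths. Put $x_i=X_i/h$, $z_i=Z_i/h$, $D_i=z_i-x_i$, $\varphi(x)=f(hx)$ and $K_1(u)=uK(u)$. Define the measures

$$\mu=N^{-1}\sum_i\delta_{x_i},\qquad q=N^{-1}\sum_i\delta_{z_i},\qquad j=N^{-1}\sum_iD_i\delta_{z_i},$$

so that $\mu$ has mean density $\varphi$. The condition $\tau(Z)\le\tau$ says that $|b|\le\tau\,K*q$ on $\mathscr I/h$, where

$$b(x)=N^{-1}\sum_i(x-x_i)K(x-z_i)=(K*j+K_1*q)(x).\tag{2.1}$$

Suppose the moves near $x$ have mean $J(x)/\varphi(x)$ and second-moment matrix $v(x)I/\varphi(x)$. We call $J$ the drift and $v$ the jitter. Taylor expansion suggests that $q\approx\mu-\operatorname{div}J+\frac12\Delta v$ and $j\approx J-\nabla v$, where $\Delta$ is the Laplacian. It therefore suggests that $b\approx K_1*\mu+\mathscr L(J,v)$, where

$$\mathscr L(J,v)=K*(J-\nabla v)-K_1*(\operatorname{div}J-\tfrac12\Delta v).$$

Let $\hat K$ be the Fourier transform of $K$, and put

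$$m(\omega)=\omega\cdot\nabla\hat K(\omega),\qquad R=\hat K+m.$$

We use the same letter for a function of $\omega$ and for the Fourier multiplier that it defines. Since $\operatorname{div}K_1$ has transform $-m$,

$$\mathscr L(K_1*F,0)=K_1*RF\tag{2.2}$$

for scalar $F$. To cancel the bias by such a drift we must therefore invert $R$. But $R$ always has zeros. For the Normal kernel, $R=(1-|\omega|^2)\hat K$ and

$$\mathscr L(\nabla F,0)=-K_1*(1+\Delta)F.\tag{2.3}$$

We are led to the Helmholtz equation $(1+\Delta)F=\mu$, which is resonant on the sphere $|\omega|=1$. The mean shift corresponds to the low-frequency approximation $F\approx\mu$.

**2.3. Jitter.** The resonance can be avoided by using the identity

$$\mathscr L(\nabla v,v)=-\tfrac12K_1*\Delta v.\tag{2.4}$$

The price is that the mean squared movement is linear in $v$, whereas it is quadratic in $J$.

This explains the cube root heuristically. The sampling fluctuations of $\mu$ at frequencies within $\eta$ of the resonant sphere have amplitude $(\eta/N)^{1/2}$, and that is the cost of removing them by jitter. Removing the other frequencies by drift costs $(N\eta)^{-1}$. The two costs balance at $\eta=N^{-1/3}$. When $p\ge2$ a logarithmic saving is possible, by placing most of the jitter at the rare high peaks of the resonant component.

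## 3. Theoretical properties

Let $K(x)=\prod_kL(x^{(k)})$, where $L$ is a bounded, symmetric probability density with finite variance $\kappa_2$. Suppose that $n^{c_0}h\to0$ and $n^{1-c_0}h^p\to\infty$ for some $c_0>0$. We refer to these assumptions as $(C_1)$.

Fix an open cube $\mathscr U$ with $\mathscr I\subset\mathscr U\subset(-\pi,\pi)^p$, and fix $0<\beta\le2$. Let $\mathscr F_\beta$ be the class of densities that are at most $B$ everywhere and that, on $\mathscr U$, are at least $1/B$ and have $\beta$-Hölder norm at most $B$. For $\beta=2$ this means a Lipschitz gradient. We take $B$ so large that the uniform density on $\mathscr U$ satisfies the bounds strictly. Assumption $(C_2)$ is that $f\in\mathscr F_\beta$. Unless it is said to be fixed, $f$ may depend on $n$.

Put

$$\ell=\begin{cases}1,&p=1,\\ \log n,&p\ge2,\end{cases}\qquad\qquad\rho=N^{-1/3}\ell^{-1/6}.$$

We write $A_n\gtrsim_pB_n$ if $\lim_{a\downarrow0}\limsup_nP(A_n<aB_n)=0$.

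**THEOREM 3.1.** *Assume $(C_1)$ and $(C_2)$, and put $Q_n=\inf_Z\{\tau(Z)+d(Z)^2\}$.*

(i) *There is a sequence of densities in $\mathscr F_\beta$ for which $Q_n\gtrsim_ph^\beta$.*

(ii) *If $h\le\rho$, then $Q_n\gtrsim_p\rho^2$ for every sequence of densities in $\mathscr F_\beta$.*

(iii) *If $f$ is fixed and is not constant on $\mathscr I$, then $Q_n\gtrsim_ph^2$.*

**THEOREM 3.2.** *Assume $(C_1)$ and $(C_2)$. In each of the following cases there are relocations with $d(Z)=O_p(\delta)$ and $\max_i|Z_i-X_i|=o_p(h)$ that satisfy the stated bound with probability tending to $1$.*

(i) *$K$ is standard Normal, $\delta=h^{\beta/2}+\rho$, and $\tau(Z)\le\exp(-n^\gamma)$, for some $\gamma=\gamma(p,\beta,c_0)>0$.*

(ii) *$L$ is a Schwartz function, $\delta=h^{\beta/2}+N^{-\alpha}$, and $\tau(Z)\le n^{-r}$, for any given $0<\alpha<\frac14$ and $r>0$.*

**COROLLARY 3.3.** *Assume $(C_1)$ and $(C_2)$. Let $K$ be standard Normal, and let $\exp(-n^\gamma)\le\tau_n=o(h^\beta+\rho^2)$. Then*

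$$M_n=O_p(h^{1+\beta/2}+h\rho),$$

*and $M_n\gtrsim_ph^{1+\beta/2}+h\rho$ for some sequence of densities in $\mathscr F_\beta$. When $\beta=2$, the lower bound holds for every fixed $f$ that is not constant on $\mathscr I$.*

The upper bound is Theorem 3.2(i). For the lower bounds, apply Theorem 3.1(ii) along those $n$ for which $h^{\beta/2}\le\rho$, and part (i) or (iii) along the others. In the same way, for every Schwartz kernel the worst-case order of $M_n$ is $h^{1+\beta/2}$, provided $\beta<2$, $h\asymp n^{-1/(p+4)}$ and $n^{-r}\le\tau_n=o(h^\beta)$.

The benefit of movement arrives abruptly. For the Normal kernel and the least favourable designs, a budget of smaller order than $h\delta$ leaves a bias of order at least $h\delta^2$. A budget of order $h\delta$ reduces the bias to $\exp(-n^\gamma)$. Since all the moves are $o_p(h)$, the sum of squares of the weights is unchanged to first order, and so there is no first-order cost in variance.

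Take $h\asymp n^{-1/(p+4)}$. If $\beta=2$ and $K$ is Normal, moves of order $h^2$ suffice. This is the size of the mean shift, so the difficulty with steep linear functions can be overcome without moving the data further, in order of magnitude, than Choi, Hall and Rousson did.

This fails for every $\beta<2$. For a compactly supported, Hölder-continuous kernel, standard bounds give $\widehat X_i-X_i=O_p(h^{1+\min(\beta,1)})$ uniformly over the points that affect the estimator on $\mathscr I$. Such moves are of smaller order than $h^{1+\beta/2}$. By Theorem 3.1(i), $\hat g_{\rm NW,1}$ can then have bias of order $h^{1+\beta}$ for a straight line. So can every other rule that makes moves of this size.

For a twice-differentiable density, the cube-root term dominates when $nh^{p+3}\ell^{1/2}\to0$. Such bandwidths are appropriate when the responses contain little noise, which is when design bias matters most.

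## 4. Theoretical arguments

**4.1. Preliminaries.** The letters $c$ and $C$ denote positive constants. Put $T=[-\pi/h,\pi/h)^p$. Trigonometric polynomials have frequencies in $h\mathbb Z^p$, and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use the uniform probability measure on $T$. Define $F^\#(x)=\sup_{|y-x|\le1}|F(y)|$.

If $F$ has frequencies bounded by $\Omega$, its $k$th derivatives are bounded by $C\Omega^k\|F\|_\infty$. If its frequencies lie in a fixed ball, then $F$ is its own convolution with a fixed Schwartz function. Hence the $L^1$ and $L^2$ norms of $F^\#$ and $\nabla F$ are bounded by constant multiples of those of $F$. Moreover, $\|F\|_\infty$ is at most twice the maximum of $|F|$ over a grid of $O(h^{-p})$ points.

Let $\Lambda$ be the greatest $\mu$-mass of a unit ball in the torus $T$. By Bernstein's inequality, $E\Lambda\le C$, and $\Lambda\le C$ with probability tending to 1. Averaging $F^\#$ over the unit ball around each $x_i$ gives, for periodic $F$,

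$$n^{-1}\sum_{x_i\in T}|F(x_i)|\le C\Lambda\|F^\#\|_1.\tag{4.1}$$

Finally, let $W$ be the mean of $n$ independent copies of a variable that is bounded by $C$ and has variance $\sigma^2$. By the Berry–Esseen theorem, for $0<a\le\frac14$,

$$P\{|W|\le a(|EW|+\sigma n^{-1/2})\}\le Ca+C/(\sigma n^{1/2}).\tag{4.2}$$

**4.2. Proof of Theorem 3.1.** Write $\tau=\tau(Z)$ and $d=d(Z)$. Let $\phi$ be a smooth vector field supported in $\mathscr I/h$, let $U$ have density $K$, and put

$$\bar\phi(z)=E\phi(z+U),\qquad\chi(z)=E\{U\cdot\phi(z+U)\}.$$

By (2.1), $\int\phi\cdot b=N^{-1}\sum_i\{D_i\cdot\bar\phi(z_i)+\chi(z_i)\}$. The left-hand side is at most $\tau\|\phi\|_\infty n/N$ in absolute value. Expanding each summand about $x_i$ and using the Cauchy–Schwarz inequality, we find that every relocation satisfies

$$\Big|n^{-1}\sum_i\chi(x_i)\Big|\le C(\tau+d^2)\|\phi\|_{C^2}+d\Big\{n^{-1}\sum_i|(\bar\phi+\nabla\chi)(x_i)|^2\Big\}^{1/2}.\tag{4.3}$$

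For part (iii), take $\phi(x)=\vartheta(hx)$, where $\vartheta$ is smooth, supported in $\mathscr I$ and satisfies $\int f\operatorname{div}\vartheta\ne0$. Then $\chi(x)=h\kappa_2\operatorname{div}\vartheta(hx)+o(h)$ uniformly. With probability tending to 1, (4.3) gives $ch\le\tau+d+d^2$, which proves (iii).

For the other parts we take $\phi=\zeta\nabla G$. Here $G$ has frequencies in a fixed ball, $\|\zeta\|_{C^2}\le C$ and $|\nabla\zeta|\le C\varepsilon$. Replacing $\zeta(z+U)$ by $\zeta(z)$ in the expectations gives

$$\chi=\zeta\,mG+O(\varepsilon\|G\|_\infty),\qquad\bar\phi+\nabla\chi=\zeta\,\nabla RG+O(\varepsilon\|G\|_\infty).\tag{4.4}$$

Also $\|\phi\|_{C^2}\le C\|G\|_\infty$.

We next locate a resonance. Along the first axis, $R(te_1)=\{t\hat L(t)\}'$, and $R(0)=1$. We claim that $R(t_1e_1)<0$ for some $t_1>0$ with $\hat L>0$ on $[0,t_1]$. This is clear if $\hat L$ has a zero. Otherwise $\hat L$ is a positive Fourier transform of a bounded density, and so is integrable. Then $t\hat L(t)$ cannot be nondecreasing, and the claim again follows. In particular, there is $t_0>0$ with $R(t_0e_1)=0$ and $m(t_0e_1)=-\hat L(t_0)\ne0$.

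Let $\zeta_0$ be a smooth function with values in $[0,1]$, supported in the interior of $\mathscr I$ and equal to 1 on a subcube.

*Part* (i). Take $G=\cos(t_0x^{(1)})$ and $\zeta(x)=\zeta_0(hx)$, so that $RG=0$ and $\varepsilon=h$. Let $f_0$ be uniform on $\mathscr U$, and put

$$f_\pm(y)=f_0(y)\pm c\,h^{\beta+1}\,\partial_1\{\zeta_0(y)\sin(t_0y^{(1)}/h)\}.$$

For small $c$, both functions belong to $\mathscr F_\beta$. By (4.4), the values of $E\chi(x_1)$ under $f_+$ and $f_-$ differ by an amount of exact order $h^\beta$. Choose the sign for which $|E\chi(x_1)|$ is larger. The variance of $\chi(x_1)$ is bounded below, so (4.2)–(4.4) give

$$\inf_Z(\tau+d^2+hd)\gtrsim_ph^\beta.$$

If $\tau+d^2\le ah^\beta$ with $a\le1$, then $\tau+d^2+hd\le2a^{1/2}h^\beta$, because $\beta\le2$. This proves (i).

*Part* (ii), $p=1$. By the argument just given, it suffices to prove that

$$\inf_Z(\tau+d^2+\rho d)\gtrsim_p\rho^2.\tag{4.5}$$

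Keep the same $G$. For $0\le k<\lfloor\rho/h\rfloor$, let $\chi_k$ correspond to $\zeta(x)=\zeta_0(\rho x-k)$. By (4.4), $\chi_k(x_1)$ exceeds $c$, and falls below $-c$, each with probability at least $ch/\rho$. Its variance is therefore at least $ch/\rho$.

By (4.2), $|n^{-1}\sum_i\chi_k(x_i)|$ is less than $a\{h/(n\rho)\}^{1/2}$ with probability at most $Ca+o(1)$, uniformly in $k$. By Markov's inequality, at least half of these quantities exceed that level, except with probability $Ca+o(1)$. Hence

$$\sum_k\Big|n^{-1}\sum_i\chi_k(x_i)\Big|\gtrsim_p(\rho/N)^{1/2}=\rho^2.$$

Now take $\zeta(x)=\sum_k\pm\zeta_0(\rho x-k)$, with signs that make all the terms positive. Then (4.3) and (4.4), with $\varepsilon=\rho$, give (4.5).

*Part* (ii), $p\ge2$. Put $\eta=\rho\ell^{1/2}$, so that $h\ell^{1/2}\le\eta$. On a thin cylinder around $[0,t_1]e_1$, $\hat K$ is bounded below and $R$ has opposite signs at the two ends. Choose a zero of $R$ on each lattice line in the cylinder parallel to $e_1$. Let $S$ consist of the lattice points on these lines within distance $\eta$ of the chosen zeros, together with their negatives. Then $|S|\asymp\eta h^{-p}$, and on $S$ we have $|R|\le C\eta$, $|m|\ge c$ and $|\omega|\ge c$. Put

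$$s=(|S|/n)^{1/2}\asymp\rho^2\ell^{1/2}.$$

Take $\zeta(x)=\zeta_0(hx)$, and write $\chi_G$ for the function $\chi$ associated with $G$. Let $H_n$ be the supremum of $|n^{-1}\sum_i\chi_G(x_i)|$ over real $G$ with frequencies in $S$, $\|G\|_2\le1$ and $\|G\|_\infty\le\ell^{1/2}$. By (4.1), (4.3) and (4.4), when $\Lambda\le C$,

$$H_n\le C\{\ell^{1/2}(\tau+d^2)+\eta d\}=C\ell^{1/2}(\tau+d^2+\rho d).$$

Thus (4.5) will follow if $H_n\gtrsim_ps$.

Let primes refer to an independent copy of the sample. Let $G_k$ be the orthonormal sines and cosines with frequencies in $S$, and put

$$W_k=n^{-1}\sum_i\{\chi_{G_k}(x_i)-\chi_{G_k}(x_i')\},\qquad G=\sum_kW_kG_k.$$

By (4.4), each $W_k$ has variance of exact order $n^{-1}$. Hence $\|G\|_2=O_p(s)$. Also $\sum_kW_k^2\gtrsim_ps^2$, by (4.2) and Markov's inequality as before.

For fixed $x$, $G(x)$ is the mean of the variables $\chi_F(x_i)-\chi_F(x_i')$, where $F=\sum_kG_k(x)G_k$. These are centred and bounded by $C|S|$. By Young's inequality their variance is at most $C\|F\|_2^2=C|S|$. Bernstein's inequality, applied on a grid, gives $\|G\|_\infty=O_p(s\ell^{1/2})$. Therefore

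$$H_n+H_n'\ge\frac{\sum_kW_k^2}{\max(\|G\|_2,\ \ell^{-1/2}\|G\|_\infty)}\gtrsim_ps.$$

Since $P(H_n<as)^2\le P(H_n+H_n'<2as)$, the proof is complete. ∎

**4.3. Proof of Theorem 3.2.** In both parts, $h^\beta\le\delta^2$ and

$$\delta+N^{-1/2}\delta^{-1}=O(n^{-2c_1})\tag{4.6}$$

for some $c_1>0$. Let $\gamma>0$ be sufficiently small, and put $\Omega=n^\gamma$. We write $a\preceq a'$ if $a\le Cn^{C'\gamma}a'$, where $C'$ depends only on $p$. Bounds on random quantities are understood to hold with probability tending to 1.

*Step 1: reduction to a periodic design.* Let $\zeta_1$ be a smooth cutoff, compactly supported in $\mathscr U$ and equal to 1 on a neighbourhood $\mathscr U'$ of $\mathscr I$. Choose the constant $a$ so that $f^*=\zeta_1f+a(1-\zeta_1)$ is a density on $[-\pi,\pi)^p$. Its periodic extension is bounded below and has bounded Hölder norm. Replace each $X_i\notin\mathscr U'$ by an independent draw from $f^*$ conditioned to lie outside $\mathscr U'$. This produces a sample from $f^*$.

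We shall solve the periodic problem for this sample, with $|D_i|\le1$. We then apply the moves to the original points in $\mathscr U'$ and leave the others where they are. On $\mathscr I/h$, this changes $b$ and $K*q$ only through points at distance at least $c/h$. The change is $O(e^{-c/h^2})$ in case (i), and is smaller than every power of $n^{-1}$ in case (ii). From now on, all functions and measures are periodic.

Put $\nu=\mu-\varphi$. Let $\xi_i$ be independent and uniform on $\{-1,1\}^p$, independently of the design. Let $\nu'$ be any of the measures

$$\nu,\qquad N^{-1}\sum_i\xi_i^{(k)}\delta_{x_i},\qquad N^{-1}\sum_i\xi_i^{(k)}\xi_i^{(l)}\delta_{x_i}\quad(k\ne l).$$

By Bernstein's inequality and a grid argument, $|\nu'(\mathscr B)|\le C(\log n/N)^{1/2}$ for all axis-parallel boxes $\mathscr B$ with sides at most 2. Use a partition of unity and integrate by parts once in each coordinate. It follows that, simultaneously for all Schwartz functions $F$,

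$$\Big|\int F\,d\nu'\Big|\le C(\log n/N)^{1/2}\sum_{k\le p}\int_{\mathbb R^p}|\nabla^kF|.\tag{4.7}$$

*Step 2: a right inverse.* Let $P_0$ be a smooth, even multiplier, equal to 1 near the origin and supported in a small ball on which $R\ge\frac12$. Define

$$AF=K_1*(P_0/R)F,\qquad VF=-2\Delta^{-1}(1-P_0)F,\qquad\mathscr MF=(AF+\nabla VF,\ VF).$$

By (2.2) and (2.4),

$$\mathscr L(\mathscr MF)=K_1*F.\tag{4.8}$$

The convolution kernels of $A$ and $V$ are integrable, decay rapidly and integrate to zero, and that of $V$ is even. Hence $\|A\varphi\|_\infty\le Ch^{\min(\beta,1)}\le C\delta$ and $\|V\varphi\|_\infty\le Ch^\beta\le C\delta^2$.

Let $P$ be the dilate by $\Omega$ of a fixed smooth, even cutoff, so that $P=1$ for $|\omega|\le\Omega$ and $P=0$ for $|\omega|\ge2\Omega$. It is uniformly bounded on $L^\infty$. Therefore the two components of $\mathscr MP\varphi$ are uniformly $O(\delta+\Omega\delta^2)=O(\delta)$ and $O(\delta^2)$, respectively.

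*Step 3: solution of the linear equation.* We construct a pair $(J_0,v_0)$, with frequencies bounded by $2\Omega$, such that

$$\begin{gathered}\mathscr L(J_0,v_0)=-K_1*P\mu,\qquad\|J_0\|_\infty\preceq\delta,\qquad\|v_0\|_\infty\preceq\delta^2,\\ \|J_0^\#\|_2=O_p(\delta),\qquad\|v_0^\#\|_1=O_p(\delta^2).\end{gathered}\tag{4.9}$$

In case (ii), take $(J_0,v_0)=-\mathscr MP\mu$. By (4.7), both components of $\mathscr MP\nu$ are uniformly $\preceq N^{-1/2}$. They are thus $o(\delta^2)$ for small $\gamma$, and (4.9) follows from Step 2.

In case (i), let $\Pi$ be a smooth, even multiplier with values in $[0,1]$, equal to 1 near the unit sphere and supported in $\frac12\le|\omega|\le2$. We use the following lemma, which is proved in Section 4.4.

**LEMMA 4.1.** *Let $\delta=h^{\beta/2}+\rho$, and let $\gamma>0$ be sufficiently small. There are real trigonometric polynomials $\psi$ and $u$, with frequencies bounded by 2, such that $\Pi\nu=(1+\Delta)\psi+u$ and*

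$$\frac{\|\psi\|_2+n^{-\gamma}\|\psi\|_\infty}{\delta}+\frac{\|u\|_1+n^{-\gamma}\|u\|_\infty}{\delta^2}=O_p(1).\tag{4.10}$$

Put $\Psi=\psi+(1+\Delta)^{-1}(P-\Pi)\nu$. The multiplier in the second term is smooth. By (4.7), that term and its gradient are uniformly $\preceq N^{-1/2}$, and so are $o(\delta)$. Since $P\nu=(1+\Delta)\Psi+u$, it follows from (2.3), (4.8) and Step 2 that

$$(J_0,v_0)=(\nabla\Psi,0)-\mathscr M(P\varphi+u)$$

satisfies (4.9).

*Step 4: making the jitter positive.* Choose a Schwartz function $k_0\ge0$, with $k_0\ge1$ on the unit ball, whose transform is supported where $P_0=1$. Then $k_0*F^\#\ge c|F|$ for every $F$. For a large constant $C_1$, put

$$w=C_1\big[k_0*\{v_0^\#+(J_0^\#)^2\}+\delta^2\big],\qquad J_w=\nabla w+\tfrac12A\Delta w.$$

By (2.2) and (2.4), $\mathscr L(J_w,w)=0$. Also $\|w\|_\infty+\|J_w\|_\infty\preceq\delta^2$ and $\|w\|_1=O_p(\delta^2)$.

Let $\mathscr E$ be the set of pairs $e=(e_0,e_1)$ of real trigonometric polynomials, the first scalar and the second vector valued, with frequencies bounded by $2\Omega$ and with $\|e_0\|_\infty+\|e_1\|_\infty\le n^{-c_1}\delta^2$. It is a compact, convex subset of a finite-dimensional space. For $e\in\mathscr E$, define

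$$(J,v)=(J_0+J_w-e_1,\ v_0+w)-\mathscr M(e_0+\operatorname{div}e_1).$$

By (4.8), (4.9) and the definition of $\mathscr L$,

$$\mathscr L(J,v)=-K_1*(P\mu+e_0)-K*e_1.\tag{4.11}$$

The terms of $(J,v)$ that involve $e$ are uniformly $o(\delta^2)$. Put $\bar\varphi=K*\varphi$. This function is bounded below, has bounded derivatives of each order, and is within $Ch^\beta$ of $\varphi$. If $C_1$ is large enough then, for all $e\in\mathscr E$,

$$|J|^2/\bar\varphi+\delta^2\le v\le2w.\tag{4.12}$$

*Step 5: the moves.* By (4.12), the matrix $vI/\bar\varphi-JJ^T/\bar\varphi^2$ has eigenvalues at least $c\delta^2$. Let $\sigma$ be its positive square root. The derivatives of $J/\bar\varphi$ and $\sigma$ of orders $0,\dots,p$ are uniformly $\preceq\delta$. Define

$$D_i=J(x_i)/\bar\varphi(x_i)+\sigma(x_i)\xi_i.$$

Then $|D_i|^2\le Cw(x_i)$. Hence $\max_i|D_i|\preceq\delta$ and, by (4.1), $d(Z)^2\le C\Lambda\|w\|_1=O_p(\delta^2)$, uniformly in $e$.

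The errors in the approximations of Section 2.2 are

$$E_0=q-\mu+\operatorname{div}J-\tfrac12\Delta v,\qquad E_1=j-J+\nabla v.$$

We claim that, uniformly in $e\in\mathscr E$,

$$\|PE_0\|_\infty+\|PE_1\|_\infty\preceq\delta(N^{-1/2}+\delta^2).\tag{4.13}$$

To see this, let $F$ be a translate of the convolution kernel of $P$. Expand $N^{-1}\sum F(z_i)$ and $N^{-1}\sum D_iF(z_i)$ about the points $x_i$, retaining terms up to degree two in $D_i$. The remainders are $\preceq\delta^3$.

Now $D_i$ equals $(J/\bar\varphi)(x_i)$, and $D_iD_i^T$ equals $(v/\bar\varphi)(x_i)I$, apart from terms multiplied by $\xi_i^{(k)}$ or by $\xi_i^{(k)}\xi_i^{(l)}$ with $k\ne l$. By (4.7), those terms contribute $\preceq\delta N^{-1/2}$. In the other terms of degree one or two, replacing $\mu$ by $\varphi$ causes an error of the same size. Replacing $\varphi/\bar\varphi$ by 1 causes an error $\preceq\delta h^\beta\le\delta^3$. What remains of the two sums is

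$$\int F\,d\mu+\int\big(J\cdot\nabla F+\tfrac12v\Delta F\big)\qquad\text{and}\qquad\int(JF+v\nabla F).$$

Integration by parts gives (4.13).

*Step 6: cancellation of the errors.* By (4.6) and (4.13), the continuous map $e\mapsto(PE_0,PE_1)$ takes $\mathscr E$ into itself when $\gamma$ is small. By Brouwer's theorem it has a fixed point. At that point, (2.1) and (4.11) give the exact identity

$$\begin{aligned}b&=K_1*\mu+\mathscr L(J,v)+K_1*E_0+K*E_1\\&=K_1*(1-P)(\mu+E_0)+K*(1-P)E_1.\end{aligned}$$

The normalised Fourier coefficients of $\mu+E_0$ and $E_1$ are bounded. Therefore

$$\|b\|_\infty\le C\sum_{\omega\in h\mathbb Z^p,\ |\omega|\ge\Omega}\{|\hat K(\omega)|+|\nabla\hat K(\omega)|\}.$$

This is $O\{h^{-p}\exp(-n^{2\gamma}/4)\}$ in case (i), and is smaller than every power of $n^{-1}$ in case (ii). Finally, $K*q=\bar\varphi+o(1)$ uniformly, by (4.7) and the bound on $\max_i|D_i|$. Thus $K*q\ge c$, and the theorem follows. ∎

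**4.4. Proof of Lemma 4.1.** Let $\mathscr V$ be the space of real trigonometric polynomials with frequencies bounded by 2. For $F\in\mathscr V$, let $\|F\|_*$ be the infimum of the left-hand side of (4.10) over all decompositions $F=(1+\Delta)\psi+u$ in $\mathscr V$. This is a norm, and it suffices to prove that $E\|\Pi\nu\|_*\le C$.

*Reduction to Gaussian noise.* Let $\theta_1,\theta_2,\dots$ be independent standard Normal variables. By symmetrisation and the comparison of Rademacher with Gaussian sums [see, e.g., Ledoux and Talagrand (1991)],

$$E\|\Pi\nu\|_*\le(2\pi)^{1/2}E\Big\|N^{-1}\sum_i\theta_i\Pi\delta_{x_i}\Big\|_*.$$

Given the design, the sum on the right is Gaussian. By (4.1), its inner product with $F\in\mathscr V$ has variance

$$(2\pi)^{-2p}n^{-2}\sum_i(\Pi F)^2(x_i)\le C\Lambda n^{-1}\|F\|_2^2.$$

Increasing the covariance of a centred Gaussian vector cannot decrease its expected norm. It is therefore enough to show that $E\|\Xi\|_*\le C$, where $\Xi=n^{-1/2}\sum_k\theta_kG_k$ and the $G_k$ form an orthonormal basis of $\mathscr V$.

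We shall use the following consequence of the grid bound in Section 4.1. If a random element of $\mathscr V$ is, at each point, centred and sub-Gaussian with parameter $a$, then its expected supremum is at most $Ca(\log n)^{1/2}$.

*Frequencies away from resonance.* Put

$$\eta=\max(h,\rho\ell^{1/2}),\qquad S=\{\omega\in h\mathbb Z^p:\ \big||\omega|-1\big|\le p^{1/2}\eta\},\qquad s=(|S|/n)^{1/2}.$$

Covering the shell by lattice cubes shows that $|S|\asymp\eta h^{-p}$, and so $s\asymp(\eta/N)^{1/2}$. Considering the two possible values of $\eta$, and using $h\le\delta$, we obtain

$$s/\eta\le C\delta,\qquad s\le C\delta^2\ell^{1/2}.\tag{4.14}$$

Summing over dyadic shells gives

$$\sum_{\omega\notin S,\ |\omega|\le2}(1-|\omega|^2)^{-2}\le C|S|\eta^{-2}.\tag{4.15}$$

Write $\Xi=s\Gamma+\Xi'$, where $\Gamma$ has frequencies in $S$ and $\Xi'$ has none there. Then $\Gamma$ is a stationary Gaussian field with unit variance. By (4.14) and (4.15), the Gaussian field $(1+\Delta)^{-1}\Xi'$ has variance at most $C\delta^2$. Hence $E\|\Xi'\|_*\le C$.

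If $p=1$, then $s\le C\delta^2$, and taking $u=s\Gamma$ completes the proof.

*Frequencies near resonance, $p\ge2$.* We must gain a factor $(\log n)^{1/2}$. Put $\lambda=n^{\gamma/2}$, and define $t$ by $P(\theta_1>t)=1/\lambda$, so that $t\asymp(\log n)^{1/2}$. Let $H(y)=\lambda(y-t)_+$. Then

$$EH'(\theta_1)=1,\qquad EH(\theta_1)\le1/t,\qquad EH(\theta_1)^2\le\lambda^2.$$

Thus $H(\Gamma)$ has a small mean, but the linear term of its Hermite expansion is exactly $\Gamma$. The remainder,

$$W=H(\Gamma)-EH(\Gamma)-\Gamma,$$

has spectral measure $\sum_{k\ge2}a_k^2\,\varsigma^{*k}$. Here $\sum_ka_k^2\le\lambda^2$, and $\varsigma$ is the uniform distribution on $S$.

We show that this measure gives little mass to $S'=\{\omega:||\omega|-1|\le\eta^{1/2}\}$. A slab of width $a\ge\eta$ has $\varsigma$-mass at most $Ca^{1/2}$. Indeed, when $p\ge2$, a slab of width $Ca$ covers a fraction at most $Ca^{1/2}$ of any sphere of radius near 1, and the lattice estimate follows by covering with cubes of side $h\le\eta$.

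Let $\omega_1,\dots,\omega_k$ be independent with law $\varsigma$, where $k\ge2$, and put $y=\omega_2+\dots+\omega_k$. Conditioning on all the terms except $\omega_2$ gives $P(|y|\le\eta^{1/4})\le C\eta^{1/8}$. If $|y|>\eta^{1/4}$, the event $\omega_1+y\in S'$ requires $|2\omega_1\cdot y+|y|^2|\le C\eta^{1/2}$. This confines $\omega_1$ to a slab of width $C\eta^{1/4}$. Therefore

$$\varsigma^{*k}(S')\le C\eta^{1/8}\qquad\text{for all }k\ge2.\tag{4.16}$$

Let $W_1$ and $W_2$ be obtained from $W$ by applying the multipliers $1_S$ and $\Pi\,1_{S^c}/(1-|\omega|^2)$, respectively. Since $\Pi$ annihilates constants and fixes $\Gamma$,

$$s\Gamma=(1+\Delta)\psi+u,\qquad\psi=-sW_2,\qquad u=s\,\Pi H(\Gamma)-sW_1.$$

By (4.16),

$$E\|W_1\|_2^2\le C\lambda^2\eta^{1/8},\qquad E\|W_2\|_2^2\le C\lambda^2(\eta^{-2}\eta^{1/8}+\eta^{-1}).$$

For small $\gamma$, $\lambda^2\eta^{1/8}$ is polynomially small in $n$. Since $\Pi$ is bounded on $L^1$, (4.14) now yields

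$$E\|\psi\|_2\le Cs/\eta\le C\delta,\qquad E\|u\|_1\le Cs/t\le C\delta^2.$$

It remains to bound the suprema. As a function of its standard Normal coefficients, $\Gamma$ is $|S|^{-1/2}$-Lipschitz in $L^2$. The map $\Gamma\mapsto W$ is $\lambda$-Lipschitz in $L^2$. By the Cauchy–Schwarz inequality and (4.15), $W_1(x)$ and $\eta W_2(x)$ are therefore $C\lambda$-Lipschitz functions of the coefficients, and both have mean zero. By Gaussian concentration they are sub-Gaussian with parameter $C\lambda$. Also $\|\Pi H(\Gamma)\|_\infty\le C\lambda\|\Gamma\|_\infty$. Hence

$$E\|\psi\|_\infty\le C\delta\lambda(\log n)^{1/2},\qquad E\|u\|_\infty\le C\delta^2\lambda\log n.$$

Since $\lambda\log n=o(n^\gamma)$, we conclude that $E\|s\Gamma\|_*\le C$. ∎

## REFERENCES

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

AMBROSIO, L., STRA, F. and TREVISAN, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* **173** 433–477.

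BONDARENKO, A., RADCHENKO, D. and VIAZOVSKA, M. (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* **178** 443–452.

BRAUN, W. J. and HALL, P. (2001). Data sharpening for nonparametric inference subject to constraints. *J. Comput. Graph. Statist.* **10** 786–806.

CHANG, F. and BRAUN, W. J. (2026). Bias reduction for local polynomial derivative estimation. arXiv:2608.13672.

CHOI, E., HALL, P. and ROUSSON, V. (2000). Data sharpening methods for bias reduction in nonparametric regression. *Ann. Statist.* **28** 1339–1355.

HALL, P. and KANG, K.-H. (2005). Unimodal kernel density estimation by data sharpening. *Statist. Sinica* **15** 73–98.

HALL, P. and PRESNELL, B. (1999). Intentionally biased bootstrap methods. *J. Roy. Statist. Soc. Ser. B* **61** 143–158.

LACHIÈZE-REY, R. and YOGESHWARAN, D. (2024). Hyperuniformity and optimal transport of point processes. arXiv:2402.13705.

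LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

MAMMEN, E. and MARRON, J. S. (1997). Mass recentred kernel smoothers. *Biometrika* **84** 765–777.

MÜLLER, H.-G. and SONG, K.-S. (1993). Identity reproducing multivariate nonparametric regression. *J. Multivariate Anal.* **46** 237–253.

PARK, B. U., LEE, Y. K. and HA, S. (2009). $L_2$ boosting in kernel regression. *Bernoulli* **15** 599–613.

UCHE, O. U., STILLINGER, F. H. and TORQUATO, S. (2004). Constraints on collective density variables: two dimensions. *Phys. Rev. E* **70** 046122.
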